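# Sharp thresholds for estimating modularity, path length and clustering in matrix normal graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brain connectivity studies usually report summaries of a network, such as modularity or path length. We determine how much data these summaries require. Consider $n$ subjects, $T$ scans and $v$ regions under a matrix normal model with arbitrary unknown temporal covariance, where $n\gg\log v$, $nT\gg\log^3v$ and $T\ll nv$. The network is well conditioned and has bounded degree, and its edges have partial correlations of magnitude at least $\{c\log v/(nT)\}^{1/2}$. For networks with order $v$ edges, we prove that modularity can be estimated consistently if $c>2$ and cannot if $c<2$. For connected networks under a diameter bound $v^{\alpha+o(1)}\gg\log v$ with $\alpha\le1/2$, the threshold for characteristic path length and global efficiency is $(2+\sqrt{2\alpha})^2$. Thus path length in a small-world network needs twice the data required to recover almost every edge. When edge strengths are nearly equal, mean degree, nondegenerate assortativity, clustering and local efficiency have explicit thresholds below 2. They can be estimated when no method is guaranteed to find a positive fraction of the edges.

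**KEYWORDS**

characteristic path length, functional connectivity, matrix normal graphical models, minimax threshold, modularity

## 1 | INTRODUCTION

Conclusions about functional brain networks are commonly stated in terms of integration and segregation, measured by a few graph summaries (Rubinov and Sporns, 2010). Kundu and Risk (2021) fitted a Bayesian matrix normal graphical model to Human Connectome Project (HCP) data and compared two fluid intelligence groups on seven of them: degree, clustering coefficient, characteristic path length, local efficiency, global efficiency, modularity and assortativity. Part of their motivation was an edgewise analysis in which nothing survived multiplicity correction. Their theory, however, concerns estimation of the precision matrix and exact recovery of its support. This raises two questions. Can the topology of a network be learned from data too weak to reveal its edges? Does an almost perfect edge estimate suffice for the topology?

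The sample complexity of exact graph recovery has been studied by Wang *et al.* (2010) and Misra *et al.* (2020), among others. Closest to our question, Neykov *et al.* (2019) tested properties such as connectivity and found, up to constants, a critical signal of order $(\log v/N)^{1/2}$ from $N$ observations. Exact recovery occurs at the same order, so our questions turn on the constants. Das and Dickhaus (2026) estimate the proportion of edges in a Gaussian graphical model.

A separate literature starts from a directly observed network. Balachandran *et al.* (2013) denoise it before computing summaries. Chang *et al.* (2022) estimate subgraph densities under independent edge errors, with a normalization suited to dense graphs, and Klusowski and Wu (2018) count motifs under vertex sampling. For independent edge observations, Hou and Liu (2026) give recovery thresholds for hidden sparse graphs, and Addario-Berry *et al.* (2026) study planted matchings and spanning trees. To our knowledge, sharp constants for estimating the summaries above in a graphical model have not been obtained.

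We find these constants for bounded-degree networks, under the conditions of Section 3. Our main result covers the three summaries that depend on the whole graph, and it allows edges of arbitrary strength above a minimum. Modularity is exactly as hard as recovering almost all edges. Path length and global efficiency are strictly harder, by a factor that we determine for diameter bounds up to $v^{1/2+o(1)}$. The four local summaries are strictly easier when the edges have comparable strengths. Section 2 describes the estimators and Section 3 states the results. All proofs are in the Appendices.

## 2 | METHODOLOGY

### 2.1 | Model and network summaries

Let $X_1,\dots,X_n$ be independent $T\times v$ matrices with
$$\operatorname{vec}(X_i)\sim N(0,\Omega^{-1}\otimes\mathcal K),$$
where $\mathcal K$ is any unknown positive definite matrix. Let $A$ have zero diagonal and off-diagonal entries $\rho_{jk}=-\omega_{jk}/(\omega_{jj}\omega_{kk})^{1/2}$. Its nonzero entries define the network $G$, with edge set $E$ and degrees $d_j$. For a constant $c>0$, write
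$$N=nT,\qquad L=\log v,\qquad \rho=(cL/N)^{1/2}.$$

The modularity of $G$ is
$$\operatorname{Mod}(G)=\max_{\mathcal P}\Big\{1-\frac{\operatorname{cut}(\mathcal P)}{|E|}-\sum_{U\in\mathcal P}\Big(\frac{\operatorname{vol}U}{2|E|}\Big)^2\Big\}.$$
Here $\mathcal P$ ranges over vertex partitions, $\operatorname{cut}(\mathcal P)$ counts edges between parts, and $\operatorname{vol}U=\sum_{j\in U}d_j$. The characteristic path length PL is the average distance between distinct nodes, and the global efficiency GE is the average reciprocal distance.

The clustering coefficient and local efficiency average, over nodes, the edge density and the GE of the subgraph induced on the node's neighbors. Nodes of degree below two contribute zero. Assortativity is the correlation between the degrees at the two ends of a random edge. For modularity and assortativity we consider only graphs with $|E|\ge\eta v$, and for assortativity we also require the variance in its denominator to be at least $\eta$. Here $\eta>0$ is any sufficiently small constant.

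A summary $\tau$ is *estimable* over a class if some estimator satisfies $\hat\tau-\tau(G)\to0$ in probability as $v\to\infty$, uniformly over the class and over $\mathcal K$. For PL and GE, whose scale varies with $v$, we require $\hat\tau/\tau(G)\to1$. Estimators may use the parameters that define the class.

### 2.2 | Whitening and edge screening

Set aside three pilot groups of $n_0=o(n)$ subjects each. Use the first group to divide each region's data by the root mean square of its first-scan values. From the second, compute $\hat{\mathcal K}=(n_0v)^{-1}\sum_iX_iX_i^\top$. For every later subject, put
$$Y_i=X_i^\top\hat{\mathcal K}^{-1}X_i/T.$$
Let $\bar Y_0$ be the average of the $Y_i$ over the third group, and $\bar Y$ their average over the remaining $n'=n-3n_0$ subjects.

In the manner of Cai *et al.* (2011), let $b_j$ be any vector with at most $d+1$ nonzero entries such that
$$|b_j|_1\le C,\qquad|\bar Y_0b_j-e_j|_\infty\le C\{L/(n_0T)\}^{1/2}.$$
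Here $d$ is the degree bound, $e_j$ is a coordinate vector and $C$ is a large constant. Apply the one-step correction of Janková and van de Geer (2015):
$$\hat\rho_{jk}=\frac{b_j^\top\bar Yb_k-b_j(k)-b_k(j)}{\{b_j(j)b_k(k)\}^{1/2}},\qquad \hat G_x=\{jk:|\hat\rho_{jk}|>x(L/N)^{1/2}\}.$$
The three global summaries are computed from $\hat G_x$, with $x$ chosen to suit the summary.

### 2.3 | Counting motifs without selecting edges

Let $H$ be a connected graph on $[a]=\{1,\dots,a\}$, $a\ge2$. To each edge $e$ of $H$ we assign a polynomial $f_e$ that vanishes at zero and is close to one at the scaled strength of a true edge (Lemma 4). For $\theta$ indexed by node pairs, define
$$\Psi(\theta)=\sum_\iota\prod_{e\in E(H)}f_e(\theta_{\iota(e)}),\tag{1}$$
where $\iota$ ranges over injections $[a]\to[v]$.

Let $\xi_i$ be the vector of off-diagonal entries of $N^{1/2}Y_i$. Replace each monomial $\theta_{p_1}\cdots\theta_{p_k}$ in (1) by the average of $\xi_{i_1,p_1}\cdots\xi_{i_k,p_k}$ over distinct subjects $i_1,\dots,i_k$ among the last $n'$. The resulting U-statistic $\hat\Psi$ estimates the number of labeled copies of $H$ in $G$. This combines smooth surrogates for an indicator, as in Jin (2008), with unbiased estimation of polynomials in a covariance matrix, as in Kong and Valiant (2017).

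## 3 | THEORETICAL PROPERTIES

Fix $d\ge3$ and $\nu>1$. We use the following conditions.

**(C1)** $G$ has maximum degree at most $d$, every edge has $|\rho_{jk}|\ge\rho$, and the eigenvalues of $I-A$ are at least $1/\nu$. This class is denoted by $\mathcal U(c)$.

**(C2)** $n/L\to\infty$, $N/L^3\to\infty$ and $T/(nv)\to0$.

**(C3)** Every edge has $|\rho_{jk}|\le M\rho$, for a constant $M>1$. The subclass of $\mathcal U(c)$ satisfying this is denoted by $\mathcal U_M(c)$.

Condition (C2) is assumed throughout. It lets us choose $n_0=o(n)$ with $n_0\gg L$, $n_0v\gg T$ and $n_0T\gg(NL)^{1/2}$. The case $T=1$ is the ordinary Gaussian graphical model. All impossibility statements hold even when $\mathcal K=I$ is known.

**Lemma 1.** *Let $0<x<\sqrt c$. Uniformly over $\mathcal U(c)$ and $\mathcal K$, there is an event for the pilot data, of probability tending to one, on which the following holds conditionally. Each non-edge belongs to $\hat G_x$ with probability at most $v^{-x^2/2+o(1)}$. Each edge is omitted with probability at most $v^{-(\sqrt c-x)^2/2+o(1)}$.*

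Hence $c>2$ permits recovery with $o(v)$ errors, and $c>(2+\sqrt2)^2$ permits exact recovery. For $c<2$, an estimator that reports $O(v)$ pairs finds only a vanishing expected fraction of the edges of some network in $\mathcal U_M(c)$; see Appendix B.1.

**Theorem 1 (global summaries).**

*(i) Modularity is estimable over $\mathcal U(c)$ if $c>2$, and is not if $c<2$. If $N\gg vL^2$, the negative statement also holds over every $\mathcal U_M(c)$.*

*(ii) Restrict to connected graphs of diameter at most $D$, where $D/L\to\infty$ and $\log D/L\to\alpha\in[0,1]$. Both PL and GE are estimable over $\mathcal U(c)$ if*
$$c>(2+\sqrt{2\alpha})^2.$$
*If $\alpha\le1/2$ and $c<(2+\sqrt{2\alpha})^2$, neither is estimable, even over $\mathcal U_M(c)$. In that case PL cannot be estimated to within any constant factor.*

We turn to local summaries. Define the convex function
$$\psi_c(t)=\max_{0\le w\le1}\Big\{wt-\frac c2(w+w^2)\Big\}=\begin{cases}0,&t\le c/2,\\(t-c/2)^2/(2c),&c/2\le t\le3c/2,\\t-c,&t\ge3c/2.\end{cases}\tag{2}$$
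Let $\operatorname{ST}(H)$ be the convex hull of the indicator vectors of the spanning trees of $H$, and set
$$\delta_H(c)=\min_{t\in\operatorname{ST}(H)}\sum_{e\in E(H)}\psi_c(t_e),\qquad c^*(H)=\inf\{c>0:\delta_H(c)<1\}.$$
The function $\delta_H$ is continuous and nonincreasing, and strictly decreasing where positive. Define $c^\dagger(H)$ in the same way from $\psi_c^\dagger(t)=(t-c/2)_+$. Since $\psi_{2c}^\dagger\le\psi_c$, we have $c^\dagger(H)\le2c^*(H)$. Evaluating at a single spanning tree gives $c^\dagger(H)<2$.

A *local summary* is a finite sum $\tau(G)=v^{-1}\sum_H\beta_H\operatorname{ind}_H(G)$. Here $\operatorname{ind}_H$ counts the vertex sets inducing a copy of $H$, and each $H$ is connected, with at least two vertices and maximum degree at most $d$. A *block graph* is one whose maximal 2-connected subgraphs are cliques; trees are examples.

**Theorem 2 (local summaries).** *Let $H$ range over the graphs with $\beta_H\ne0$.*

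*(i) If $c>\max_Hc^*(H)$, then $\tau$ is estimable over $\mathcal U_M(c)$ for some $M>1$.*

*(ii) If $c>\max_Hc^\dagger(H)$, then $\tau$ is estimable over $\mathcal U_M(c)$ for every $M$.*

*(iii) Suppose $c<c^*(H)$ for some $H$, and either $H$ is a block graph or $N\gg vL^2$. Then $\tau$ is not estimable over $\mathcal U_M(c)$ for any $M>1$.*

**Corollary 1.** *The four local measures in Table 1 are estimable over some $\mathcal U_M(c)$ when $c$ is above the listed threshold, and over no $\mathcal U_M(c)$ when $c$ is below it. The value $c_d$ is the root of*
$$3\psi_c(2/3)+(d-2)\psi_c(1)=1.$$

**TABLE 1** Thresholds for $c=nT\rho^2/\log v$

| Summary | Threshold | Class |
|---|---|---|
| Mean degree | $0$ | Nearly equal strengths |
| Assortativity | $2/3$ | Nearly equal strengths |
| Clustering coefficient, local efficiency | $c_d<2$ | Nearly equal strengths |
| Modularity | $2$ | $\mathcal U(c)$ |
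| Path length, global efficiency | $(2+\sqrt{2\alpha})^2$ | $\mathcal U(c)$, diameter as in Theorem 1, $\alpha\le1/2$ |

For example, $c_3\approx0.506$, $c_4\approx0.641$ and $c_{10}\approx1.013$.

## 4 | IMPLICATIONS FOR CONNECTOME STUDIES

No single screening level is optimal in our analysis for all summaries. Modularity uses $x$ just above $\sqrt2$ and tolerates $o(v)$ errors. Path length uses $x$ just above 2, because one false edge can create a decisive shortcut. Its threshold is 4 for small-world networks ($\alpha=0$), and rises to 9 at the diameter of a two-dimensional sheet ($\alpha=1/2$).

The smaller HCP group of Kundu and Risk (2021) has $n=137$, $T=1200$ and $v=360$. There the values $c=2/3,\,2,\,4$ correspond to partial correlations of about $0.005$, $0.008$ and $0.012$. These figures indicate scale only, since our results are asymptotic with fixed degree and their fitted networks are much denser.

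## 5 | DISCUSSION

Summaries that are reported side by side can have very different data requirements. Local measures can be learned before the edges, modularity together with them, and distances only afterwards. The lower bounds apply to every procedure, including posterior summaries.

Two gaps remain. For $\alpha>1/2$, Theorem 1 only places the threshold for distances between $9$ and $(2+\sqrt{2\alpha})^2$. For local summaries with a wide range of edge strengths, Theorem 2 brackets the threshold, and its positive parts require (C3). Growing degrees, nonseparable covariances and finite-sample performance are not treated here.

## APPENDIX A | Lemma 1 and the upper bounds in Theorem 1

We use a standard Bernstein bound. If $Z$ is a linear combination of independent $\chi_1^2$ variables, with weights at most $b$ in magnitude, then
$$\Pr\{|Z-\mathbb EZ|>(2u\operatorname{Var}Z)^{1/2}+2bu\}\le2e^{-u}.\tag{3}$$

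**Proof of Lemma 1.** Normalize $\mathcal K_{11}=1$. Statements about the pilots hold with probability tending to one. Since $n_0\gg L$, (3) shows that the rescaled spatial covariance $\Sigma$ has diagonal entries $1+o(1)$, uniformly. Rescaling preserves $A$. The eigenvalues of $I-A$ lie in $[1/\nu,d+1]$, so those of $\Sigma$ are bounded above and below.

Apply (3) to the quadratic forms of $\mathcal K^{-1/2}\hat{\mathcal K}\mathcal K^{-1/2}$ on a $1/4$-net of the unit sphere with at most $9^T$ points. Since $n_0v\gg T$, the matrix $W=\mathcal K^{1/2}\hat{\mathcal K}^{-1}\mathcal K^{1/2}$ is $I+o(1)$ in operator norm. Move a scalar $1+o(1)$ between $\mathcal K$ and $\Sigma$ so that $\operatorname{tr}W=T$, and write $\Omega=\Sigma^{-1}$. Given the first two pilots, uniformly over symmetric $B$,
$$\mathbb EY_i=\Sigma,\qquad\operatorname{Var}\operatorname{tr}(BY_i)=\{2+o(1)\}\operatorname{tr}(B\Sigma B\Sigma)/T.\tag{4}$$

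Put $\lambda=\{L/(n_0T)\}^{1/2}$. By (3), the entries of $\bar Y_0-\Sigma$ are $O(\lambda)$, so the column $\omega_j$ of $\Omega$ is a feasible $b_j$. Any feasible $b_j$ has $|\Sigma(b_j-\omega_j)|_\infty=O(\lambda)$. As $\Omega$ has bounded absolute row sums and $b_j-\omega_j$ is sparse, $|b_j-\omega_j|_2=O(\lambda)$.

Given all pilots, the numerator of $\hat\rho_{jk}$ has mean
$$-\omega_{jk}+(b_j-\omega_j)^\top\Sigma(b_k-\omega_k)=-\omega_{jk}+o(\rho).$$
Thus $\hat\rho_{jk}$ has mean $\{1+o(1)\}\rho_{jk}+o(\rho)$ and, by (4), variance $\{1+\rho_{jk}^2+o(1)\}/N$. Its chi-squared weights are $O(1/N)$. Both claims follow from (3). For edges, the worst case is $|\rho_{jk}|=\rho$, because $(u-u_0)/(1+u^2)^{1/2}$ increases in $u\ge0$ when $u_0\ge0$. ∎

**Modularity.** Choose $\sqrt2<x<\sqrt c$. Then $\hat G_x$ and $G$ differ in $o_P(v)$ edges. Since $|E|\ge\eta v$, the score of every partition changes by $o_P(1)$, uniformly. Hence $\operatorname{Mod}(\hat G_x)$ is consistent.

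**Distances.** Choose $2<x<\sqrt c-\sqrt{2\alpha}$. With probability tending to one, $\hat G_x\subseteq G$. Each edge is omitted with probability at most $p$, where $Dp\to0$. Fix one shortest path for each pair. A path of length $\ell$ loses an edge with probability at most $\ell p$, and otherwise the pair's distance is unchanged.

Estimate GE by $\operatorname{GE}(\hat G_x)$. Estimate PL by the average distance in $\hat G_x$ after truncating distances at $D$. On the event $\hat G_x\subseteq G$, a pair at distance $\ell$ contributes expected errors of at most $p\le Dp/\ell$ and $Dp\ell$, respectively. Both expected relative errors are therefore at most $Dp$. ∎

## APPENDIX B | The lower bound for distances

In all lower bounds $\mathcal K=I$, so the data are $N$ independent rows. By (C2), $N\rho^3\to0$.

### B.1 | Hiding a change in one entry

The next lemma uses the truncated second moment method of sparse detection (Ingster, 1997). For a pair $e=jk$, let $J_e=e_je_k^\top+e_ke_j^\top$.

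**Lemma 2.** *Let $\Omega-I$ have absolute row sums $O(\rho)$, and let $u=\pm x(L/N)^{1/2}$. Let $P$ and $P_e$ be the data laws for precisions $\Omega$ and $\Omega-uJ_e$. Suppose a probability vector $q$ has $\max_eq_e\le v^{-b}$, with $x^2<2b$. Then $\operatorname{TV}(P,\sum_eq_eP_e)\to0$, uniformly.*

**Proof.** Put $\ell_e=dP_e/dP$ and $\Sigma=\Omega^{-1}$. For $B$ of rank at most four and norm $O(\rho)$,
$$\log\det(\Omega-B)-\log\det\Omega=-\operatorname{tr}(\Sigma B)-\tfrac12\operatorname{tr}(\Sigma B\Sigma B)+O(\rho^3).$$
For $e\ne f$ we have $\operatorname{tr}(J_eJ_f)=0$, so Gaussian integration gives
$$\mathbb E_P\ell_e\ell_f=\exp\{\tfrac12Nu^2\operatorname{tr}(\Sigma J_e\Sigma J_f)+O(N\rho^3)\}=1+o(1).$$
Under $P_e$, $\log\ell_e$ has mean $\{x^2/2+o(1)\}L$ and variance $O(L)$.

Fix $x^2/2<b'<b$ and let $Z=\sum_eq_e\ell_e1\{\ell_e\le v^{b'}\}$. Then $\mathbb E_PZ\to1$ and $\mathbb E_PZ^2\le1+o(1)+v^{b'-b}$. So $Z\to1$ in mean square, while the discarded nonnegative part has mean $o(1)$. ∎

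The same likelihood estimate proves the claim made after Lemma 1. Take a uniformly random matching with $\lfloor v/4\rfloor$ edges of strength $\rho$, and delete a random one of its edges, $e$. Given the rest, $e$ is uniform among order $v^2$ pairs, so it is reported with probability $O(1/v)$. When $e$ is present, its likelihood ratio is at most $v^{c/2+o(1)}$ with probability tending to one. For $c<2$ it is therefore reported with probability $o(1)$.

### B.2 | A hidden shortcut

We construct an edge that is hidden among $v^{2-o(1)}$ pairs when absent, and among $v^{\alpha-o(1)}$ edges when present.

Choose an integer $r\le\sqrt v$ with $L\ll r\ll D$ and $\log r/L\to\alpha$. Put
$$K=\lfloor v/(3r)\rfloor,\qquad\epsilon=\min(1,L^2/r),\qquad p=(1-\epsilon)/2.$$
Take two balanced binary trees with $K$ leaves each, and extend every leaf by a path of length $r$, called a leg. Join the two roots by a *bypass* path of length $\lfloor D/2\rfloor$.

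Give the tip of each leg one slot. Independently fill each slot, with probability $p$, by a new adjacent vertex that has two ordered slots of its own. Each resulting random tree has mean size $p/\epsilon$ and second moment $O(\epsilon^{-3})$. We have $K\epsilon\to\infty$, $K/\epsilon=o(v)$ and $K/\epsilon=v^{1-o(1)}$. Consequently, with probability tending to one:

- The numbers $N_1,N_2$ of vacant slots on the two sides are $\{1+o(1)\}K(1+p/\epsilon)$, by Chebyshev's inequality.
- Every random tree has size $o(K/\epsilon)$, by its second moment and a union bound.
- Every random tree has height at most $r$, since $K(1-\epsilon)^r\to0$.

Attach the unused vertices, about $v/3$ in number, as leaves to distinct interior leg vertices in a fixed order. Label all vertices uniformly at random, and call this graph $G^-$. Choose a uniform vacant slot on each side and join their owners by an edge $e$, giving $G^+$. If more than $v$ vertices are needed, an event of vanishing probability, define the graphs arbitrarily.

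With probability tending to one, both graphs are connected, with maximum degree three and diameter at most $D$. Give each the precision matrix $I-\rho\operatorname{Adj}(G^\pm)$.

**The data laws merge.** Put $x=2\sqrt c/(2+\sqrt{2\alpha})<2$. Consider the intermediate model in which $e$ has strength $x(L/N)^{1/2}$. Given $G^-$ and its slots, every value of $e$ has probability at most $4/(N_1N_2)=v^{-2+o(1)}$. By Lemma 2, the intermediate model and the $G^-$ model are at total variation distance $o(1)$. If $\alpha=0$, the intermediate model is the $G^+$ model.

Suppose $\alpha>0$. The edge $e$ lies on a path of $\ell$ edges that joins two leg tips through their random trees. Call it the spine. On either side, the expected number of slots at each depth is at most $K$. Only $o_P(K/\epsilon)$ slots have depth below $1/(\epsilon L)$, so $\ell\ge v^{\alpha-o(1)}$ with probability tending to one.

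Now reveal everything except the position of $e$ on the spine. In particular, for each interior spine vertex reveal its label, which of its two slots lies on the spine, and the subtree in its other slot. There are exactly $\ell$ compatible original configurations, one for each place where the spine can be cut.

A forest with $k$ filled slots has probability $p^k(1-p)^{k+2K}$, and all $\ell$ configurations have the same $k$. Their conditional probabilities are thus proportional to their values of $1/(N_1N_2)$. Moving the cut transfers only $o(K/\epsilon)$ vertices between the sides. Hence each position has conditional probability at most $2/\ell$.

Since $(\sqrt c-x)^2<2\alpha$, Lemma 2 applies with base $G^+$. The intermediate model is therefore also at distance $o(1)$ from the $G^+$ model, and the two data laws merge.

**Path length differs.** In $G^-$, a positive fraction of pairs are at distance at least $\lfloor D/2\rfloor$, so $\operatorname{PL}(G^-)\asymp D$. In $G^+$, all vertices off the bypass are within $O(r)$ of one another. Hence $\operatorname{PL}(G^+)=O(r+D^2/v)=o(D)$. An estimate within a constant factor would distinguish the two laws.

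**Efficiency differs.** We first show that the sum of reciprocal distances in $G^-$ is $O_P(v^2/r)$. An *arm* is a leg together with its leaves and its random tree. Regard each vertex of the two balanced trees as an arm by itself. The depth of a vertex in an arm is its distance to the balanced tree. There are three kinds of pairs.

1. *Pairs in different arms.* Vertices at depths $i,i'$ are at distance at least $\max(1,i+i')$, and each depth up to $r$ holds $O(K)$ vertices. The total is $O(K^2r+v^2/r)=O(v^2/r)$.
2. *Pairs that meet the bypass, or lie in one arm and meet its leg or leaves.* Harmonic sums bound the total by $O(vL)$.
3. *Pairs in one random tree.* Summing over the last common ancestor, the expected number at distance $h$ in a given tree is at most $(h+1)(1-\epsilon)^h/\epsilon$. The expected total is $O(K/\epsilon^2)=O(vr)=O(v^2/r)$.

Thus $r\operatorname{GE}(G^-)$ is bounded in probability. Adding $e$ increases no distance, and it reduces order $v^2$ distances from order $D$ to $O(r)$. So $r\operatorname{GE}(G^+)\ge r\operatorname{GE}(G^-)+\kappa$ with probability tending to one, for a constant $\kappa>0$.

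With $g(u)=u/(1+u)$, the two expectations of $g(r\operatorname{GE})$ stay apart. A ratio-consistent estimator would give a bounded statistic with the same property, contradicting the merging of the data laws. This proves Theorem 1(ii). ∎

## APPENDIX C | Two ensembles with different motif counts

Let $H$ be a connected block graph on $[a]$. For $S\subseteq[a]$, let $Q^S$ be the law of an $N\times a$ matrix with independent centered Gaussian rows, unit variances and correlations $\rho^{\operatorname{dist}(j,k)}$. Distance is measured in the induced graph $H[S]$, and vertices outside $S$ are isolated.

Correlations factorize across cut vertices. Hence the graph of $Q^S$ is $H[S]$, with partial correlations $\rho+O(\rho^2)$. Put $P=Q^{[a]}$. Connected induced subgraphs of a block graph preserve distances, so $P$ and $Q^S$ have the same marginal on each component of $H[S]$.

Take $m\asymp v$ and form the following independent groups of columns, using $a$ colors.

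- There are $m$ *test units*, each with one column of every color. A test unit has law $Q^S$. In the *even ensemble*, $S$ is uniform subject to $a-|S|$ being even. In the *odd ensemble*, it is uniform subject to $a-|S|$ being odd.
- For every nonempty $U\subseteq[a]$, there are $m$ *decoys* of type $U$, each with one column of every color in $U$. Their law $\Lambda_U$ is the average over $S\subseteq U$ of $Q^S$ restricted to $U$.

Permute the labels uniformly within each color. Any remaining vertices are isolated. Matching subgraph counts between two priors is also the basis of the lower bounds of Klusowski and Wu (2018). The decoys supply the symmetry needed here.

**Lemma 3.** *If $\delta_H(c)>1$, the data laws of the two ensembles are at total variation distance $o(1)$.*

**Proof.** Let $0\le\phi\le1$ be a test, which we may take to be symmetric within colors. Switch the test units from even to odd one at a time. At a given step, let $g(x)$ be the expectation of $\phi$ given the columns $x$ of the unit being switched. It suffices to prove, uniformly, that
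$$\sum_S(-1)^{a-|S|}\mathbb E_{Q^S}g=o(1/v).\tag{5}$$
We use the symbol for a law also for the operator that integrates against it.

*Step 1: symmetry.* Let $\pi$ be a family of disjoint nonempty subsets of $[a]$. Integrate any columns of $x$ outside these subsets against any fixed law, obtaining $\bar g$. Then
$$\Big\|\prod_{U\in\pi}(I-\Lambda_U)\bar g\Big\|^2_{\otimes_U\Lambda_U}\le m^{-|\pi|}.\tag{6}$$
To see this, give each $x_U$ the law $\Lambda_U$, which makes it one more decoy of type $U$. The function in (6) is then a component of the orthogonal decomposition of $\phi$ over independent units (Hoeffding, 1948; Efron and Stein, 1981). By symmetry, $(m+1)^{|\pi|}$ components have this same norm. Their squared norms sum to at most one.

*Step 2: passage to marginals of $P$.* Let $P^S$ agree with $P$ on $S$ and have independent standard normal columns elsewhere. Let $\pi$ consist of the components of $H[S]$ and the singletons outside $S$. Then $Q^S=\otimes_{U\in\pi}P_U$, where $P_U$ denotes a marginal of $P$, and $P^S$ has these same marginals.

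Consequently $dP^S/dQ^S-1$ has no orthogonal components of order zero or one. Its norm is $o(1)$, since the covariances differ by $O(\rho^2)$ and $N\rho^4\to0$. For $U\in\pi$ we have
$$I-P_U=(I-P_U)(I-\Lambda_U),\qquad P_U\le2^{|U|}\Lambda_U.$$
So (6) bounds each component of $g$ of order at least two by $O(1/v)$ in norm. It follows that $\mathbb E_{P^S}g-\mathbb E_{Q^S}g=o(1/v)$.

Let $\mathsf E_j$ integrate column $j$ against the standard normal law, and put $R=\prod_j(I-\mathsf E_j)$. The left side of (5) equals $\mathbb E_PRg+o(1/v)$.

*Step 3: a bound for each partition.* For any partition $\pi$ of $[a]$, put $P_\pi=\otimes_{U\in\pi}P_U$. We claim that
$$\|Rg\|^2_{P_\pi}\le v^{-|\pi|+o(1)}.\tag{7}$$
Let $u=\prod_{U\in\pi}(I-\Lambda_U)g$, so $|u|\le2^a$. Since $R$ annihilates any function that is free of some column, $Rg=Ru$.

Expand $R$ and apply Jensen's inequality. It remains to bound the integral of $u^2$ under each law $\otimes_U(P^{S\cap U})_U$. The density of this law with respect to $\otimes_U(Q^{S\cap U})_U$ has bounded moments of every fixed order, again because $N\rho^4\to0$. The latter law is at most $2^a\otimes_U\Lambda_U$. Hölder's inequality and (6) give (7).

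*Step 4: choice of partitions.* Let $t$ attain $\delta_H(c)$. Put $w_e=\psi_c'(t_e)$, which is the maximizer in (2). First-order optimality says that $\sum_ew_et_e$ is the minimum $w$-weight of a spanning tree.

Draw $z$ uniformly from $[0,1]$, and let $\pi$ be the partition into components of $\{e:w_e\le z\}$. By Kruskal's algorithm, a minimum spanning tree has $|\pi|-1$ edges of weight above $z$. Therefore
$$\mathbb E_z|\pi|=1+\sum_ew_et_e.$$
An edge $e$ joins different parts of $\pi$ with probability $\tilde w_e\le w_e$.

Write $p$ and $p_\pi$ for the densities of $P$ and $P_\pi$, and let $Z=\mathbb E_z(v^{|\pi|}p_\pi)$. By the Cauchy–Schwarz inequality, (7) and Jensen's inequality,
$$(\mathbb E_PRg)^2\le\int(Rg)^2Z\int\frac{p^2}Z\le v^{-\mathbb E_z|\pi|+o(1)}\int p^2\exp(-\mathbb E_z\log p_\pi).\tag{8}$$

Consider Gaussian data densities $p_i$ with precisions $I-B_i$, where $B_i=O(\rho)$, and bounded exponents $\alpha_i$ that sum to one. Expanding the log determinants gives
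$$\log\int\prod_ip_i^{\alpha_i}=\frac N4\Big\{\Big\|\sum_i\alpha_iB_i\Big\|_F^2-\sum_i\alpha_i\|B_i\|_F^2\Big\}+O(N\rho^3).$$
In (8), each $B_i$ is $\rho$ times an adjacency matrix, up to $O(\rho^2)$. So the edge $e$ contributes $\frac12N\rho^2(\tilde w_e+\tilde w_e^2)$. By (2), the exponent of $v$ in (8) is at most
$$-1-\sum_e\Big\{w_et_e-\frac c2(w_e+w_e^2)\Big\}+o(1)=-1-\delta_H(c)+o(1).$$
As $\delta_H(c)>1$, this proves (5). ∎

In applications we run the construction with a constant $c'$ slightly above $c$, such that $\delta_H(c')>1$ and $c'<M^2c$. Write $\rho'=(c'L/N)^{1/2}$. Partial correlations of the form $\rho'\{1+o(1)\}$ then lie in $[\rho,M\rho]$.

## APPENDIX D | The lower bound for modularity

Both ensembles have modularity tending to one, because their components are small. We attach a known structure that converts their difference into a difference in modularity.

Let $c<2$, so that $\psi_c(1)>0$. Let $H$ be the path $1,2,\dots,a$, with $a\ge3$ and $(a-1)\psi_c(1)>1$. Apply Lemma 3 with $m=2\lfloor\kappa v\rfloor$, for a small constant $\kappa$. Fix a cubic expander on the vertices of color 1. Cubic graphs with edge expansion bounded below by an absolute constant exist for every large even order (Bollobás, 1988).

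Generate new columns as follows. A *child* equals $\lambda$ times the sum of its parents, plus fresh standard normal noise, where $\lambda=2\sqrt\rho$.

1. Give each vertex of color 1 two children, and give one of those two children of its own. Call the three childless descendants ports.
2. For every expander edge, take one unused port from each endpoint and give the two ports a common child.
3. Pair off the remaining vertices independently with correlation $\rho'$, leaving at most one isolated.

This randomization does not depend on the hidden graph, so the two data laws still merge.

The precision matrix gains entries $-\lambda$ between parent and child, $\lambda^2=4\rho$ between parents of a common child, and $O(\lambda^2)$ on the diagonal. The maximum degree is three, and the model lies in $\mathcal U(c)$.

If $N\gg vL^2$, we may instead take $\lambda=\rho'$ and delete the precision entries between parents of a common child. The deletion costs Kullback–Leibler divergence $O(Nv\rho^4)=o(1)$, and it gives a model in $\mathcal U_M(c)$. The rest of the proof covers both versions.

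One component $\mathcal C$ contains all vertices of color 1, and every other component has at most $a$ vertices. The component $\mathcal C$ divides into connected pieces of size at most $a+7$, which are joined according to the expander. A cut of size $k$ splits at most $k$ pieces. Moving each split piece to one side changes the cut and the volumes by $O(k)$. Hence there is $h=h(a)>0$ such that every $U\subseteq\mathcal C$ has at least $h\min\{\operatorname{vol}U,\operatorname{vol}(\mathcal C\setminus U)\}$ outgoing edges.

Let $\varphi=|E(\mathcal C)|/|E|$. For small $\kappa$ we have $|E|\ge v/4$ and $\varphi\le h$. We claim that
$$\operatorname{Mod}(G)=1-\varphi^2-O(1/v).\tag{9}$$
This is an instance of the link between expansion and modularity studied by Louf *et al.* (2024). The partition into components attains (9). Conversely, refining a partition along components does not lower its score. If $\mathcal C$ is split into volume fractions $p_i$, at least $h|E(\mathcal C)|(1-\sum p_i^2)$ edges are cut. The score is then at most
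$$1-h\varphi\Big(1-\sum p_i^2\Big)-\varphi^2\sum p_i^2\le1-\varphi^2.$$

A test unit with pattern $S$ contributes $\sum_{i<a}1\{\{i,i+1\}\subseteq S\}$ edges to $E$, and $\sum_{i=2}^a1\{[i]\subseteq S\}$ edges to $E(\mathcal C)$. For a proper subset $J$ of $[a]$, the probability that $J\subseteq S$ is the same under both parities. For $J=[a]$, the probabilities differ by $2^{1-a}$.

By the law of large numbers, $|E|/v$ has the same limit in both ensembles, while $|E(\mathcal C)|/v$ has different limits. By (9), modularity has different limits. This completes the proof of Theorem 1. ∎

## APPENDIX E | Proof of Theorem 2

### E.1 | Impossibility

Write $\tau^\circ=\sum_H\beta_H\operatorname{ind}_H$. Möbius inversion gives
$$\beta_H=\sum_{S\subseteq[a]}(-1)^{a-|S|}\tau^\circ(H[S]).\tag{10}$$
In the two ensembles of Appendix C, $\tau$ therefore concentrates at values that differ by $2^{1-a}\beta_Hm/v$. Lemma 3 proves (iii) for block graphs.

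For general $H$, define $Q^S$ using the covariance $I+\rho'\operatorname{Adj}(H[S])$. Then $P^S=Q^S$, and the proof of Lemma 3 applies unchanged. Replacing the overall covariance by $\{I-\rho'\operatorname{Adj}(G)\}^{-1}$ costs divergence $O(Nv\rho^4)$, which vanishes if $N\gg vL^2$. This proves (iii).

### E.2 | The polynomials

Let $s=\sqrt c$ and $\mu=s\sqrt L$. Let $w=w_1+iw_2$ have density $e^{-|w|^2}/\pi$ on $\mathbb C$. For entire $f$, put
$$V_\theta(f)=\mathbb E|f(\theta+w)|^2=\sum_{k\ge0}|f^{(k)}(\theta)|^2/k!.$$

**Lemma 4.** *Fix $t\ge c/2$ and $0<\zeta<c/2$. There are $\kappa>0$ and real polynomials $f$ of degree $O(L)$, with $f(0)=0$, such that the following hold uniformly.*

*(a) If $1-\kappa\le|\theta|/\mu\le1+\kappa$, then $f(\theta)\to1$ and $V_\theta(f)\le v^{\psi_c(t)+\zeta}$.*

*(b) If $|\theta|\le1$, then $V_\theta(f)\le v^{\psi_c(t)-t+\zeta}$.*

*With $\psi_c^\dagger$ in place of $\psi_c$, the upper limit $1+\kappa$ may be replaced by any constant.*

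**Proof.** Take a small constant $\epsilon>0$ and put $\gamma=1-2\epsilon$. Write $o_\epsilon(1)$ for terms that vanish as $v\to\infty$ and then $\epsilon\to0$. Let
$$y=\min\{(t-c/2)/s,\ s\},\qquad z_0=(s+y)\sqrt L,\qquad f_0(z)=\exp[\gamma\{y^2L-(z-z_0)^2\}/2].$$
From (2),
$$y^2/2\le\psi_c(t),\qquad y^2-(s+y)^2/2=\psi_c(t)-t\le-c/2.\tag{11}$$

*Flattening near $\mu$.* Let $q$ be the Taylor polynomial of $1/f_0$ at $\mu$ of degree $\lfloor\epsilon L\rfloor$, and put $f_1=f_0q$. On the disc $|z-\mu|\le\epsilon\sqrt L$, both $|f_0|$ and $1/|f_0|$ are at most $v^{(y+1)\epsilon}$. By Cauchy's estimate, the $k$th Taylor coefficient of $1/f_0$ is at most $v^{(y+1)\epsilon}(\epsilon\sqrt L)^{-k}$.

Summing the tail gives $|f_1(z)-1|\le2v^{-\epsilon}$ for $|z-\mu|\le e^{-2y-3}\epsilon\sqrt L$. We take $\kappa=e^{-2y-3}\epsilon/s$. Summing the initial terms, and using $\log\max(1,u)\le u^2/4$, gives
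$$|q(z)|\le v^{o_\epsilon(1)}e^{\epsilon|z-\mu|^2/4}\quad\text{for all }z.$$
For real $\theta=O(\sqrt L)$, it follows that
$$|f_1(\theta+w)|^2\le v^{o_\epsilon(1)}\exp[\gamma\{y^2L-(\theta-z_0+w_1)^2+w_2^2\}+\epsilon|w|^2].$$
Gaussian integration yields
$$V_\theta(f_1)\le v^{o_\epsilon(1)}\exp\{y^2L-(\theta-z_0)^2/2\}.$$
By (11), for small $\epsilon$ the function $f_1$ satisfies (a) for positive $\theta$. It also satisfies the bound in (b) for $-O(\sqrt L)\le\theta\le1$. Both hold with $\zeta/2$ in place of $\zeta$.

*The version for $\psi_c^\dagger$.* Take instead $z_0=(1-\epsilon)\mu$, $\kappa=\epsilon/2$ and $f_1(z)=\Phi\{\sqrt\gamma(z-z_0)\}$, where $\Phi$ is the normal distribution function. Since $|\Phi(x+iu)|\le\Phi(x)e^{u^2/2}$,
$$|f_1(\theta+w)|^2\le\exp[\gamma\{w_2^2-(z_0-\theta-w_1)_+^2\}].$$
Thus $V_\theta(f_1)$ is bounded for all real $\theta$, and it is at most $v^{-c/2+o_\epsilon(1)}$ for $\theta\le1$. Also $f_1(\theta)\to1$ uniformly for $\theta\ge(1-\kappa)\mu$. These are the required bounds, because $\psi_c^\dagger(t)-t=-c/2$.

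*Truncation.* In both versions, $|f_1(z)|^2\le v^{O(1)}e^{(1-\epsilon)|z|^2}$. Choose $\lambda>1$ with $\lambda^2(1-\epsilon)<1$. Let $f_2$ be the Taylor polynomial of $f_1$ at zero of degree $k$. Cauchy's estimate on the circle of radius $\lambda|z|$ gives
$$|f_1(z)-f_2(z)|^2\le\lambda^{-2k}v^{O(1)}e^{\lambda^2(1-\epsilon)|z|^2}.$$
Taking $k$ to be a large multiple of $L$ makes $V_\theta(f_1-f_2)\le v^{-c-1}$ throughout the relevant range. Finally, put $f(z)=f_2(z)+f_2(-z)-2f_2(0)$. The conclusions follow because $V_\theta^{1/2}$ is a norm and $|f_2(\theta)|^2\le V_\theta(f_2)$. ∎

### E.3 | Mean and variance of the estimator

Suppose $\delta_H(c)<1$, and let $t$ attain the minimum. Choose $f_e$ from Lemma 4 at $\max(t_e,c/2)$. Take $M=1+\kappa/2$, using the smallest of the resulting values of $\kappa$. Condition on the pilots, and let $\theta=\mathbb E\xi_i$, so that $\theta_{jk}=\sqrt N\Sigma_{jk}$.

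**Mean.** Under (C3), $(I-A)^{-1}=I+A+O(\rho^2)$ in maximum absolute row sum, and $\sqrt N\rho^2\to0$. So on edges, $|\theta_{jk}|/\mu\in[1-o(1),M+o(1)]$. On non-edges, the row sums of $|\theta_{jk}|$ are $o(1)$.

Since $f_e(0)=0$ and $V_0(f_e)\le1$, the Cauchy–Schwarz inequality gives $|f_e(u)|\le2|u|$ for $|u|\le1$. Each matrix $\{f_e(\theta_{jk})\}$ therefore differs from the adjacency matrix by $o(1)$ in maximum absolute row sum. Replace the factors in (1) one at a time, summing along a spanning tree of $H$ that contains the replaced edge. This shows that $\mathbb E\hat\Psi=\Psi(\theta)$ equals the number of labeled copies of $H$, up to $o(v)$.

**Variance.** By (4), $\Gamma=\operatorname{Cov}(\xi_i)\preceq\{1+o(1)\}n'I$. The Hoeffding decomposition gives
$$\operatorname{Var}\hat\Psi=\sum_{k\ge1}\frac{\langle\nabla^k\Psi(\theta),\Gamma^{\otimes k}\nabla^k\Psi(\theta)\rangle}{k!\,n'(n'-1)\cdots(n'-k+1)}.$$
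Only $k=O(L)=o(n')$ occur. With $w$ now a vector of independent complex Gaussians as in E.2,
$$\operatorname{Var}\hat\Psi\le v^{o(1)}\sum_{k\ge1}\frac{\|\nabla^k\Psi(\theta)\|_F^2}{k!}=v^{o(1)}\,\mathbb E|\Psi(\theta+w)-\Psi(\theta)|^2.\tag{12}$$

Split each factor $f_e(\theta_p+w_p)$ into its mean $f_e(\theta_p)$ and a centered part. Fix the nonempty set $J\subseteq E(H)$ of centered factors, and group the terms by the restriction of $\iota$ to the vertices of $J$.

The sum of the absolute coefficients in each group is bounded, because $H$ is connected and the row sums above are bounded. Two groups are uncorrelated unless they map $J$ to the same set of pairs, so each is correlated with at most $a!$ groups. The second moment of the terms belonging to $J$ is thus at most a constant times
$$\sum_\iota\prod_{e\in J}V_{\theta_{\iota(e)}}(f_e)\prod_{e\notin J}|f_e(\theta_{\iota(e)})|.\tag{13}$$

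Let $B_{jk}=2$ on edges and $B_{jk}=2|\theta_{jk}|$ on non-edges, so $B$ has bounded row sums. By Lemma 4, every factor in (13) is at most $v^{\psi_c(t_e)+\zeta}(v^{-t_e}+B_{\iota(e)})$.

Expand this product, and let $F$ be the set of edges that take the term $B$. If $([a],F)$ has $k$ components, the sum over $\iota$ is $O(v^k)$. Every spanning tree has at least $k-1$ edges outside $F$, so $\sum_{e\notin F}t_e\ge k-1$. Combining this with (12) and (13) gives
$$\operatorname{Var}\hat\Psi\le v^{1+\delta_H(c)+|E(H)|\zeta+o(1)}.$$
This is $o(v^2)$ for small $\zeta$.

By inclusion–exclusion, $\operatorname{ind}_H$ is a linear combination of labeled counts of supergraphs $H'$ on the same vertex set. These satisfy $\delta_{H'}\le\delta_H$, which proves (i). Using $\psi_c^\dagger$ throughout proves (ii). ∎

## APPENDIX F | Proof of Corollary 1

**Mean degree.** Only the single edge occurs, and $\psi_c(1)<1$ for every $c>0$.

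**Assortativity.** It equals $(m_{11}-m_1^2)/(m_2-m_1^2)$, where
$$m_1=\frac{\sum_jd_j^2}{2|E|},\qquad m_2=\frac{\sum_jd_j^3}{2|E|},\qquad m_{11}=\frac{\sum_{jk\in E}d_jd_k}{|E|}.$$
These three sums and $|E|$ are linear combinations of counts of connected graphs on at most four vertices. For such graphs, $\delta_H(c)\le3\psi_c(1)$, which is below one when $c>2/3$. Theorem 2(i) gives estimability.

For $c<2/3$, apply Lemma 3 to the path on four vertices, with $m=\lfloor v/36\rfloor$. The coefficient (10) equals one for $\sum_{jk\in E}d_jd_k$ and zero for the other three quantities. Degrees one and two both occur with positive limiting frequency, so the denominator has a positive limit. Assortativity therefore has different limits in the two ensembles.

**Clustering and local efficiency.** A node's contribution depends only on the graph induced on that node and its neighbors. It vanishes unless the node lies in a triangle. So the coefficient (10) is zero unless some vertex of $H$ lies in a triangle and is adjacent to all the others.

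Let $H_k$ be a triangle with $k-2$ pendant edges at one vertex. Every $H$ with a nonzero coefficient contains some $H_k$, $2\le k\le d$, as a spanning subgraph. Pendant edges have $t_e=1$, and the three triangle coordinates sum to two. By convexity,
$$\delta_H(c)\le\delta_{H_k}(c)=3\psi_c(2/3)+(k-2)\psi_c(1)\le\delta_{H_d}(c).$$

Finally, $H_d$ is a block graph. For either summary its coefficient is
$$\sum_{i=0}^{d-2}(-1)^{d-2-i}\binom{d-2}i\Big\{2+\frac2{(i+1)(i+2)}\Big\}=2\int_0^1(x-1)^{d-2}(1-x)\,dx=\frac{2(-1)^d}d\ne0.$$
Parts (i) and (iii) of Theorem 2 give the threshold $c^*(H_d)=c_d$. ∎
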